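# Random Approval: The Limits of Delegation Sets When Information Is Costly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ball and Gao (2024) characterize the best delegation set for a biased agent who pays to raise his chance of learning the state. We ask how much better the principal can do, under their assumptions, if she can commit to lotteries. Every optimal mechanism is equivalent either to a delegation set or to a cap together with one higher decision that is approved at random. Their high-point sets are never optimal among mechanisms. Delegation sets suffice for every cost function if and only if their low-bias condition holds. Across settings, the loss from using a delegation set can be nearly total. We construct quadratic-loss examples in which random approval captures almost all of the first-best gain and every delegation set captures almost none.

## 1 Introduction

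Limits on authority often come with exceptions. A manager may spend freely up to a cap and apply for a larger budget, with no assurance of approval. In the classical delegation model (Holmström, 1977), this uncertainty is typically useless. With quadratic losses and a regularity condition, no lottery improves on a fixed set of permitted decisions (Kováč and Mylovanov, 2009).

Ball and Gao (2024) study an agent who is biased upward and must pay to become informed. They impose a stronger version of that regularity condition and optimize over delegation sets. The best set is an interval, a *hollow* set with a gap around the agent's ex ante favorite decision, or a *high-point* set containing a decision that both players always consider excessive. We keep their model and assumptions, allow the principal to commit to lotteries, and determine how far their solution can be improved.

We first solve the larger problem. Theorem 1 shows that one new instrument is enough. Under *random approval*, the agent may choose any decision up to a cap, or he may request one specified higher decision. The request is granted with a fixed probability, and otherwise the cap is implemented. Every optimal mechanism is equivalent to an interval, a hollow set, or random approval. High-point sets are always strictly suboptimal.

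Theorem 2 identifies when lotteries matter. Under Ball and Gao's low-bias condition, they never help. Whenever that condition fails, there is a cost function for which the best set is high-point, and then lotteries strictly help. A second test determines, apart from a knife-edge case, whether they can multiply the value of delegation by an unbounded factor.

Consider the standard example with a uniform state on $[0,1]$, quadratic losses, and constant bias $\beta<1/2$. The two thresholds are $1/4$ and $\beta^*\approx0.2804$. For each $\beta>\beta^*$, under the cost function that Ball and Gao use in this example, random approval is worth more than five times the best set once information is costly enough (Proposition 1).

Finally, Theorem 3 gives the largest possible separation. With quadratic losses, random approval can come arbitrarily close to the first best while every delegation set is nearly worthless. One construction has constant bias and a specially chosen state distribution and cost function. The other has a uniform state, a multiple of any given cost function, and state-dependent bias. Such a separation is impossible if the bias is constant and the marginal cost is convex (Proposition 2).

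Section 2 describes the model, and Section 3 sets up the players' problems. Section 4 finds the optimal mechanism. Section 5 measures the gain from lotteries. Section 6 concludes, and Appendix A contains the proofs.

### 1.1 Related literature

Szalay (2005) shows that forbidding moderate decisions can motivate an unbiased agent to learn. Ball and Gao (2024), the closest paper to ours, add bias, using the preferences of Krähmer and Kováč (2016). We use their characterization of the best set. We also borrow their device of a step-like effort function, with which they construct a high-point example in the uniform–quadratic setting. Semenov (2018) studies an agent who is informed with an exogenous probability.

With an informed agent, Kováč and Mylovanov (2009) and Goltsman et al. (2009) give conditions under which lotteries are unnecessary. Lotteries can help in veto bargaining (Kartik, Kleiner, and Van Weelden, 2021), with several decisions (Kleiner, 2022), and under worst-case objectives (He et al., 2026). Hu and Lei (2022) obtain a random veto, similar in form to our mechanism, for an informed agent with state-independent preferences. Here lotteries are useful only because effort responds to the mechanism.

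Our method treats a mechanism as a convex indirect utility, following Kleiner, Moldovanu, and Strack (2021) and Kleiner (2022). The observation that a lottery implements an affine piece of this function appears in that work.

Other reasons to employ a misaligned expert are given by Che and Kartik (2009), Bubb and Warren (2014), and Ilinov et al. (2022). As in Bubb and Warren, the bias in our second construction raises the agent's stake in learning. In our construction, no delegation set can exploit that stake.

## 2 Model

### 2.1 Delegation setting

A principal (she) must make a decision $y\in\mathbf R$. The state $\theta$ has distribution $F$, with a continuous positive density $f$ on $[\underline\theta,\bar\theta]$. An agent (he) privately chooses effort $e\in[0,1)$. His experiment reveals the state to him with probability $e$, independently of the state. Otherwise it fails and he learns nothing.

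A *cost function* is a twice continuously differentiable map $c\colon[0,1)\to\mathbf R$ with $c(0)=c'(0)=0$, $c''>0$ on $(0,1)$, and $c'(e)\to\infty$ as $e\to1$.

The principal first commits to a menu of lotteries over decisions. The agent then chooses effort, privately sees the outcome, and picks from the menu. There are no transfers. A *delegation set* is a compact menu of sure decisions. Ties are resolved in the principal's favor.

### 2.2 Decision preferences

Utilities, before the agent's effort cost, are
$$u_P(y,\theta)=\theta y+a(y),\qquad u_A(y,\theta)=m(\theta)y+a(y),\qquad m(\theta)=\theta+b(\theta).$$
The function $a$ is strictly concave and twice continuously differentiable. The bias $b$ is continuously differentiable, with $m'>0$. The interior of the range of $-a'$ contains every $\theta$ and every $m(\theta)$.

Write $y_P(\theta)$ and $y_A(\theta)$ for the players' favorite decisions, and $y_{P,0}$ and $y_{A,0}$ for their ex ante favorites. Let $B=b/m'$. We maintain Ball and Gao's assumptions.

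- **A1.** $f+(Bf)'>0$.
- **A2.** $b(\underline\theta)\ge0$, $b(\bar\theta)>0$, and $\mathbf E[b(\theta)]>0$.
- **A3.** $m(\underline\theta)<\mathbf E[\theta]$.

These imply $y_A(\underline\theta)<y_{P,0}<y_{A,0}$. We call $(F,a,b)$ the *decision setting*.

Losses are *quadratic* if $a(y)=-y^2/2$. Up to terms that do not depend on $y$, utilities are then $-(y-\theta)^2/2$ and $-(y-m(\theta))^2/2$. In the *UQC setting*, the state is uniform on $[0,1]$, losses are quadratic, and the bias is a constant $\beta\in(0,1/2)$. We write $\wedge$ and $\vee$ for minimum and maximum.

## 3 The players' optimization problems

### 3.1 Agent's problem

Define $\theta_A$ by $m(\theta_A)=m_0:=\mathbf E[m(\theta)]$. After a failure, the agent ranks lotteries as type $\theta_A$ does. We therefore describe a *mechanism* $M$ by assigning a lottery to each type so that no type prefers another's lottery. The uninformed agent receives the lottery of type $\theta_A$. We require $y$ and $a(y)$ to be integrable under each lottery.

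Let $y_M(\theta)$ be the mean decision of type $\theta$, and let $U(\theta)$ be his utility. Incentive compatibility and Jensen's inequality give
$$U(\tau)\ge U(\theta)+(m(\tau)-m(\theta))\,y_M(\theta),\qquad U(\theta)\le u_A(y_M(\theta),\theta)\tag{1}$$
for all types $\theta$ and $\tau$. Thus $y_M$ is nondecreasing, and $U$ is a Lipschitz convex function of $m(\theta)$.

The agent's return from learning is $\Delta=\mathbf E[U(\theta)]-U(\theta_A)$. He chooses effort $\hat e(\Delta)$, where $\hat e=(c')^{-1}$.

### 3.2 Principal's problem

The principal's payoffs after a failure and after a success are
$$u_{P,0}=U(\theta_A)-\mathbf E[b(\theta)]\,y_M(\theta_A),\qquad u_{P,1}=\mathbf E[U(\theta)-b(\theta)y_M(\theta)].$$
Deciding alone, she gets $u^*=\mathbf E[u_P(y_{P,0},\theta)]$. The *value* of a mechanism that induces effort $e$ is
$$W=(1-e)u_{P,0}+e\,u_{P,1}-u^*.$$

Let $V$ be the supremum of $W$ over mechanisms, and $V_D$ the supremum over delegation sets. The first-best gain is $V_{FB}=\mathbf E[u_P(y_P(\theta),\theta)]-u^*$. Since $u_{P,0}\le u^*$,
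$$W\le e\,(u_{P,1}-u^*)\le e\,V_{FB}.\tag{2}$$

Ball and Gao's Lemma 2, which follows Kováč and Mylovanov (2009) and Krähmer and Kováč (2016), also holds for lotteries.

**Lemma 1 (Utility representation).** *For every mechanism,*
$$u_{P,1}=B(\underline\theta)f(\underline\theta)U(\underline\theta)-B(\bar\theta)f(\bar\theta)U(\bar\theta)+\int_{\underline\theta}^{\bar\theta}U\,[f+(Bf)']\,d\theta .$$

By A1 and A2, raising $U$ while holding $U(\bar\theta)$ fixed raises $u_{P,1}$.

## 4 Optimal mechanisms

### 4.1 Deterministic benchmark

For $y_0\le y_{A,0}$, let $I(y_0)=[y_A(\underline\theta)\wedge y_0,\,y_0]$. Throughout, $y_1$ denotes the *conjugate* of $y_0$. This is the decision $y_1\ge y_{A,0}$ with $u_A(y_1,\theta_A)=u_A(y_0,\theta_A)$.

A delegation set is *minimal* if each of its decisions is the unique best choice of some type. A *best set* is a minimal set that attains $V_D$. We use the following result.

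**Fact (Ball and Gao, 2024, Lemma 1 and Theorem 1).** *A best set exists. Every best set has one of the following forms, with $y_0<y_{A,0}$.*

- *Hollow: $I(y_0)\cup[y_1,y_2]$, with $y_2\ge y_1$.*
- *Interval: $I(y_0)$.*
- *High-point: $I(y_0)\cup\{\bar y\}$, with $\bar y>y_1\vee y_A(\bar\theta)$.*

We reserve these three names for minimal sets. In each, the uninformed agent chooses $y_0$, which we call the *default*.

### 4.2 Structure of optimal mechanisms

For $y_0\le y_{A,0}$ and $p\in[0,1]$, the *approval mechanism* $M(y_0,p)$ offers the decisions in $I(y_0)$ and one lottery. The lottery gives $y_1$ with probability $p$ and $y_0$ otherwise. Types above $\theta_A$ take the lottery, and the others choose from $I(y_0)$. The principal can implement this by drawing either $I(y_0)\cup\{y_1\}$ or $I(y_0)$ and revealing the draw after effort is sunk.

Two mechanisms are *equivalent* if they have the same $U$ and the same $y_M(\theta_A)$. They then induce the same effort and the same expected payoffs.

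**Theorem 1 (Optimal mechanisms).** *An optimal mechanism exists. Every optimal mechanism is equivalent to one of the following:*

1. *a hollow set;*
2. *an interval;*
3. *random approval: $M(y_0,p)$ with $0<p<1$ and $y_{P,0}\le y_0<y_{A,0}$.*

*No high-point set is an optimal mechanism.*

To see the idea, fix the utilities of types $\theta_A$ and $\bar\theta$. Raising the other types' utilities increases effort and, by Lemma 1, increases $u_{P,1}$. The principal therefore wants the largest feasible convex function through the two fixed points. If the chord between them is steep, the constraints in (1) bind and the solution is a delegation set. Otherwise the chord itself is feasible, and the lottery implements it.

To compare the forms, let $G=u_{P,1}-u_{P,0}$ and $\ell(y)=u^*-\mathbf E[u_P(y,\theta)]\ge0$. A mechanism with default $y_0$ has value
$$W=-\ell(y_0)+\hat e(\Delta)\,G.\tag{3}$$
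Write $\Delta_I(y_0)$ and $G_I(y_0)$ for the values of $\Delta$ and $G$ under $I(y_0)$. Define
$$S(\tau)=\int_\tau^{\bar\theta}(m(\theta)-m(\tau))f(\theta)\,d\theta,\qquad L(\tau)=\int_\tau^{\bar\theta}(m(\tau)-\theta)f(\theta)\,d\theta .$$
These are the agent's gain and the principal's loss, per unit of jump, when the decision jumps up at type $\tau$. Up to sign, $L$ is the forward bias of Alonso and Matouschek (2008). Abbreviate
$$S_0=S(\theta_A),\quad L_0=L(\theta_A),\quad \Delta_0=\Delta_I(y_{P,0}),\quad G_0=G_I(y_{P,0}).$$

**Lemma 2 (Payoffs).**

*(a) The functions $\Delta_I$ and $G_I$ are continuous and nondecreasing, with $\Delta_0,G_0>0$. Moreover, $\Delta_I'(y)=\mathbf E[(-a'(y)-m(\theta))_+]\le S_0$.*

*(b) Let $w=p(y_1-y_0)$. Under $M(y_0,p)$,*
$$\Delta=\Delta_I(y_0)+wS_0,\qquad G=G_I(y_0)-wL_0.$$

*(c) Suppose type $\tau\in[\theta_A,\bar\theta]$ is indifferent between $y_0$ and $z>y_0$. Under $I(y_0)\cup\{z\}$,*
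$$\Delta=\Delta_I(y_0)+(z-y_0)S(\tau),\qquad G=G_I(y_0)-(z-y_0)L(\tau).$$

*(d) Suppose $L_0>0$. On $[\theta_A,\bar\theta)$, the function $L$ is positive and $S/L$ is strictly decreasing. Every hollow set has $G\le G_I(y_0)-(y_1-y_0)L_0$.*

By (a), the set $I(y_{P,0})$ has positive value, so $V_D>0$.

Part (d) explains why high points are inefficient. A high point limits the principal's loss by attracting only the highest types. For those types, the incentive obtained per unit of loss, $S/L$, is smallest. Random approval limits the loss by lowering $p$, and it keeps the best rate $S_0/L_0$.

If effort were exogenous, (3) would be affine in $p$, and an endpoint would be optimal. With endogenous effort and $L_0>0$, the principal maximizes the product of an increasing and a decreasing function of $p$. The maximum can then be interior.

### 4.3 When delegation sets suffice

Call the bias *low* if $L_0\le0$, that is,
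$$\mathbf E[\theta+b(\theta)]\le\mathbf E[\theta\mid\theta\ge\theta_A].$$
Otherwise call it *high*. Ball and Gao show, in the proof of their Lemma 7, that this inequality is equivalent to the low-bias condition in their Theorem 2.

Let $D_H$ be the hollow set consisting of $I(y_{P,0})$ and the conjugate of $y_{P,0}$. Define
$$H=u_{P,1}(D_H)-u^*.$$
This is the principal's gain from offering $D_H$ to an informed agent. It does not depend on the cost function. By Lemma 2, $H<0$ is possible only if the bias is high.

**Theorem 2 (When lotteries help).** *Fix a decision setting.*

1. *If the bias is low, then $V=V_D$ for every cost function.*
2. *If the bias is high, then there is a cost function for which every best set is high-point and $V>V_D$.*
3. *If $H>0$, then $V/V_D\le V_{FB}/H$ for every cost function.*
4. *If $H<0$, then $V/V_D$ is unbounded over cost functions.*

Ball and Gao prove that low bias makes every best set hollow, whatever the cost function. Part 1 shows that these sets remain optimal when lotteries are allowed. Part 2 shows that their condition cannot be weakened in any decision setting. It also identifies the settings in which a high-point set is best for some cost function: exactly those with high bias. We do not determine whether the ratio is bounded when $H=0$.

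In the UQC setting, the bias is low if and only if $\beta\le1/4$, and
$$48H=16\beta^3-60\beta^2+12\beta+1.$$
This cubic changes sign once on $(0,1/2)$, at $\beta^*\approx0.2804$. The supremum of $V/V_D$ over cost functions is therefore one for $\beta\le1/4$, finite and above one for $1/4<\beta<\beta^*$, and infinite for $\beta>\beta^*$.

Ball and Gao state their high-point example for all $\beta\in(1/4,1/2)$. The verification in their November 2023 version (Lemma 6) uses the inequality $H<0$, which holds only above $\beta^*$. Part 2 confirms their claim on the whole range.

## 5 The size of the gain from lotteries

The proof of Theorem 2 uses step-like effort functions. The proportional gain can also be large with ordinary costs. Ball and Gao's running example uses multiples of Szalay's cost function, $c(e)=(1-e)\log(1-e)+e$, for which $c''(0)=1$.

**Proposition 1 (The UQC setting).** *Consider the UQC setting with $\beta\in(\beta^*,1/2)$. Let the cost function be $\kappa c$, where $c''(0)>0$. Then*
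$$\lim_{\kappa\to\infty}\frac{V}{V_D}=\frac{(1+R)^2}{4R}>5,\qquad\text{where }R=\frac{1+4\beta}{(1-2\beta)(4\beta-1)}.$$

The limit diverges as $\beta\to1/2$. In this proposition both values vanish as $\kappa$ grows, so the absolute gain is small. The next result shows that the absolute gain can be almost all of $V_{FB}$.

**Theorem 3 (From almost nothing to almost the first best).** *Let losses be quadratic, and fix $\varepsilon\in(0,1/2)$. The inequalities*
$$V_D\le\varepsilon V_{FB},\qquad V\ge(1-\varepsilon)V_{FB}\tag{4}$$
*can hold, together with A1–A3, in each of the following ways.*

1. *They hold for some increasing density, constant bias, and cost function.*
2. *Let the state be uniform on $[0,1]$, and let $c$ be any cost function. They hold for some positive increasing bias function and some cost function $\kappa c$. Moreover, with an unbiased agent who has the same cost $\kappa c$, every mechanism has value at most $\varepsilon V_{FB}$.*

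Since $0<V_D\le V\le V_{FB}$, the supremum of $(V-V_D)/V_{FB}$ over Ball and Gao's model is exactly one.

In the first construction, the state has a long left tail, the bias is large relative to the standard deviation, and marginal cost is nearly flat over most effort levels. A small increase in the return from learning moves effort from almost zero to almost one. Random approval supplies this increase cheaply. Every delegation set that supplies it is no better than deciding alone.

In the second construction, the bias is
$$b(\theta)=\frac{\alpha}{1+\eta-\theta},$$
with $\alpha$ small and $\eta$ much smaller. The agent nearly agrees with the principal in most states, but he wants an enormous decision in the very highest ones. A small chance of obtaining a large decision is a powerful motive for him to learn. If a large decision is available for sure, he either takes it too often or gains too little from it.

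This example also bears on Ball and Gao's finding that bias can benefit the principal. Here a biased agent without lotteries is nearly worthless, and so is an unbiased agent with lotteries. Bias and lotteries together give nearly the first best.

Both constructions are extreme. The next result shows that their simple features, constant bias and an ordinary cost function such as Szalay's, cannot be combined.

**Proposition 2 (A limit on the separation).** *Suppose losses are quadratic, the bias is constant, and $c'$ is convex. If $V\ge(1-\varepsilon)V_{FB}$ for some $\varepsilon\in(0,1)$, then*
$$V-V_D\le\frac{4\sqrt\varepsilon}{(1-\sqrt\varepsilon)^2}\,V_{FB}.$$

## 6 Conclusion

The regularity condition that makes lotteries unnecessary for an informed agent does not do so when the agent must pay to learn. In Ball and Gao's model, delegation sets are fully optimal if the bias is low. If the bias is high, the principal may prefer to grant one exception at random, and in some settings almost all of her gain depends on doing so.

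A single lottery suffices because every failed experiment leaves the agent with the same belief. Whether a short menu of lotteries remains optimal when failures are partly informative is an open question.

## A Proofs

### A.1 Proof of Lemma 1

By (1), $U'=m'y_M$ almost everywhere. Hence $u_{P,1}=\int Uf-\int U'Bf$. Integrating the second term by parts gives the formula. ∎

### A.2 Proof of Lemma 2

**(a)** For $y\le y_{A,0}$, let $h_y(\theta)=u_A(y_A(\theta)\wedge y,\theta)-u_A(y,\theta)\ge0$. Then $h_y(\bar\theta)=0$ and $\partial_yh_y(\theta)=(-a'(y)-m(\theta))_+$. We have $\Delta_I(y)=\mathbf E[h_y]$. Applying Lemma 1 to $I(y)$ and to $\{y\}$ and subtracting,
$$G_I(y)=B(\underline\theta)f(\underline\theta)h_y(\underline\theta)+\int h_y\,[f+(Bf)']\,d\theta .$$
Both functions are continuous, nondecreasing, and positive for $y>y_A(\underline\theta)$. Since $-a'(y)\le m_0$,
$$\Delta_I'(y)\le\mathbf E[(m_0-m)_+]=\mathbf E[(m-m_0)_+]=S_0.$$

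**(b) and (c)** Indifference of type $\tau$ means $a(z)-a(y_0)=-m(\tau)(z-y_0)$. Adding $z$ moves the types above $\tau$ from $y_0$ to $z$ and leaves the default unchanged. In such a state the agent gains $(z-y_0)(m(\theta)-m(\tau))$, and the principal gains $(z-y_0)(\theta-m(\tau))$. Integrating proves (c). Taking $\tau=\theta_A$ and multiplying the changes by $p$ proves (b).

**(d)** Differentiating the definitions shows that
$$S(\tau)=\int_\tau^{\bar\theta}(1-F)\,m'\,d\theta,\qquad L(\tau)=\int_\tau^{\bar\theta}(F+Bf-1)\,m'\,d\theta .$$
Divide each by $m(\bar\theta)-m(\tau)$. The first quotient is an average over $[\tau,\bar\theta]$ of a strictly decreasing nonnegative function, so it is positive and strictly decreasing in $\tau$. By A1, the second is an average of an increasing function, so it is increasing. It is positive at $\theta_A$. This proves the claims about $L$ and $S/L$.

A hollow set with $y_2>y_1$ has $y_2\le y_A(\bar\theta)$, by minimality. The derivative of $G$ with respect to the upper endpoint $y\in(y_1,y_2)$ is $-L(y_A^{-1}(y))<0$. So $G$ is at most its value at $y_2=y_1$, which is given by (c). ∎

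### A.3 Proof of Theorem 1

Call a mechanism *canonical* if it is an approval mechanism or a set $I(y_0)\cup[y_1,y_2]$ with $y_0\le y_{A,0}\le y_1\le y_2\le y_A(\bar\theta)$.

**Lemma 3 (Domination).** *For every mechanism $M$, there is a canonical mechanism $\tilde M$ with default $y_0\le y_M(\theta_A)$ and utility $\tilde U\ge U$, with equality at $\theta_A$ and $\bar\theta$.*

*Proof.* Let $y_0\le y_{A,0}\le y_1$ be the solutions of $u_A(y,\theta_A)=U(\theta_A)$. They exist because $U(\theta_A)\le u_A(y_{A,0},\theta_A)$ and $u_A(y,\theta_A)\to-\infty$ as $|y|\to\infty$. By (1), $y_M(\theta_A)\in[y_0,y_1]$.

We use the following implication:
$$u_A(z,\tau)=U(\tau)\ \text{ and }\ (\theta-\tau)(y_M(\theta)-z)\le0\quad\Longrightarrow\quad U(\theta)\le u_A(z,\theta).\tag{5}$$
Indeed, (1) gives
$$U(\theta)\le U(\tau)+(m(\theta)-m(\tau))y_M(\theta)\le U(\tau)+(m(\theta)-m(\tau))z=u_A(z,\theta).$$

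First consider $\theta<\theta_A$. If $y_M(\theta)\ge y_0$, apply (5) with $(z,\tau)=(y_0,\theta_A)$. Otherwise use the second inequality in (1). Either way, $U(\theta)\le\max_{y\le y_0}u_A(y,\theta)$, which is the utility from $I(y_0)$.

For the higher types, let
$$s=\frac{U(\bar\theta)-U(\theta_A)}{m(\bar\theta)-m_0}.$$
By (1), $y_0\le y_M(\theta_A)\le s\le y_M(\bar\theta)$. There are two cases.

*Case 1: $s\le y_1$.* Choose $p$ with $s=(1-p)y_0+py_1$, and let $\tilde M=M(y_0,p)$. For $\theta\ge\theta_A$, we have $\tilde U(\theta)=U(\theta_A)+s(m(\theta)-m_0)$. By convexity this is at least $U(\theta)$, with equality at $\theta_A$ and $\bar\theta$.

*Case 2: $s>y_1$.* Then $y_M(\bar\theta)>y_1$ and
$$u_A(y_1,\bar\theta)<U(\bar\theta)\le u_A(y_M(\bar\theta),\bar\theta).$$
Hence $y_1<y_A(\bar\theta)$, and some $y_2\in(y_1,y_A(\bar\theta)]$ satisfies $u_A(y_2,\bar\theta)=U(\bar\theta)$. Let $\tilde M=I(y_0)\cup[y_1,y_2]$, so that $\tilde U=U$ at $\theta_A$ and $\bar\theta$.

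Fix $\theta>\theta_A$. If $y_M(\theta)\le y_1$, apply (5) with $(y_1,\theta_A)$. If $y_M(\theta)\ge y_2$, apply (5) with $(y_2,\bar\theta)$. Otherwise $y_M(\theta)$ is itself available, and the second inequality in (1) applies. In each case $U(\theta)\le\tilde U(\theta)$. ∎

**Improvement.** By Lemma 1 and A2, each of $\Delta$, $u_{P,0}$, and $u_{P,1}$ is weakly higher under $\tilde M$ than under $M$. Unless the two are equivalent, $u_{P,0}$ or $u_{P,1}$ is strictly higher.

Suppose $W(M)>0$. By (2), $M$ induces effort in $(0,1)$, and $u_{P,1}(\tilde M)>u^*\ge u_{P,0}(\tilde M)$. The additional effort under $\tilde M$ therefore benefits the principal. Thus $W(\tilde M)\ge W(M)$, strictly unless the two are equivalent.

**Existence.** Consider a canonical mechanism or a set of one of the three forms. If $y_0<y_A(\underline\theta)$, every type below $\theta_A$ takes $y_0$. Since $u_P$ is bounded above, $u_{P,1}\to-\infty$ as $y_0\to-\infty$, uniformly in the other parameters. So there is a number $\underline y$, independent of the cost function, such that
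$$u_{P,1}\ge u^*\quad\Longrightarrow\quad y_0\in[\underline y,y_{A,0}].\tag{6}$$
With this restriction, each of the two canonical families has a compact parameter set on which $W$ is continuous. Since $V\ge V_D>0$, the best canonical mechanism is optimal, and every optimal mechanism is equivalent to an optimal canonical one.

**Form.** Suppose an optimal canonical mechanism is a delegation set. It is minimal, so it is a best set. Any gap in it has conjugate endpoints, so by the Fact it is hollow or an interval.

Otherwise it is $M(y_0,p)$ with $0<p<1$ and $y_0<y_{A,0}$. Suppose $y_0<y_{P,0}$. Raise $y_0$ slightly and adjust $p$ to hold $w$ fixed. Then $\ell(y_0)$ strictly falls. By Lemma 2, $\Delta$ and $G$ weakly rise, and $G>0$ because $W>0$. This contradicts optimality.

Finally, under a high-point set the decision jumps at a type in $(\theta_A,\bar\theta)$, so $U$ has a kink there. Under a canonical mechanism, $U$ is differentiable on that interval. So a high-point set is not equivalent to a canonical mechanism, and it is not optimal. ∎

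### A.4 Proof of Theorem 2

We first describe best sets when effort is very low. For $\tau\in[\theta_A,\bar\theta]$, let $d(\tau)>0$ make type $\tau$ indifferent between $y_{P,0}$ and $y_{P,0}+d(\tau)$. Define the continuous functions
$$x(\tau)=\Delta_0+d(\tau)S(\tau),\qquad g(\tau)=G_0-d(\tau)L(\tau).$$
Then $g(\theta_A)=H$ and $(x(\bar\theta),g(\bar\theta))=(\Delta_0,G_0)$. Fix
$$X>\max_{y\in[\underline y,\,y_{A,0}]}\mathbf E[u_A(y_A(\theta),\theta)-u_A(y,\theta)].$$
Every mechanism with default in $[\underline y,y_{A,0}]$ has $\Delta<X$.

**Lemma 4 (Costly information).** *Suppose the bias is high, and let $c_n$ be cost functions with $\hat e_n(X)\to0$.*

*(a) If $M_n$ is an approval mechanism or a set of one of the three forms, and it has positive value under $c_n$, then its default converges to $y_{P,0}$.*

*(b) Let $D_n$ be a best set for $c_n$. Along a subsequence, the sets $D_n$ have a common form and $(\Delta(D_n),G(D_n))$ converges to some $(x,g)$ with $g\ge0$. For hollow sets, $g\le H$. For intervals, $(x,g)=(\Delta_0,G_0)$. For high-point sets, $(x,g)=(x(\tau),g(\tau))$ for some $\tau\in[\theta_A,\bar\theta]$.*

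*Proof.* By (2) and (6), effort satisfies $e_n\le\hat e_n(X)\to0$. Positive value requires $(1-e_n)\ell(y_0)<e_nV_{FB}$, so $\ell(y_0)\to0$. This proves (a).

For (b), $\Delta(D_n)$ and $G(D_n)$ are bounded, and $G(D_n)>0$ by (3). Pass to a subsequence with a common form along which they converge. For high-point sets, let the type indifferent between $y_0$ and $\bar y$ converge as well. The high point is a continuous function of this type and $y_0$. Now apply (a) and Lemma 2. ∎

Given $0<x_1<x_2<X$ and $n\ge2$, choose a cost function $c_n$ with
$$c_n'(n^{-2})=x_1,\qquad c_n'(n^{-1})=x_2,\qquad c_n'(n^{-1}+n^{-2})=X.\tag{7}$$
This is possible because the arguments and the values are both strictly increasing. Then $n\hat e_n\le1/n$ on $[0,x_1]$, $n\hat e_n(x_2)=1$, and $n\hat e_n\le1+1/n$ on $[0,X]$. Also, by (3), $V_D\le\hat e_n(\Delta(D_n))\,G(D_n)$ under $c_n$.

**Part 1.** Suppose $L_0\le0$ and random approval is optimal. Then $G>0$. Raising $p$ strictly raises $\Delta$ and weakly raises $G$, a contradiction. By Theorem 1, $V=V_D$.

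**Part 2.** High bias gives $H<G_0$. Choose $\tau\in(\theta_A,\bar\theta)$ with $g(\tau)>H\vee0$. Let $x_2=x(\tau)$, choose $x_1\in(\Delta_0,x_2)$, and use the costs (7). The set $I(y_{P,0})\cup\{y_{P,0}+d(\tau)\}$ shows that $nV_D\ge g(\tau)$.

Suppose that for infinitely many $n$ some best set is not high-point. Apply Lemma 4 to these sets. Along a subsequence of hollow sets, $\limsup nV_D\le H$. Along a subsequence of intervals, eventually $\Delta<x_1$, so $nV_D\to0$. Both contradict $nV_D\ge g(\tau)$.

Hence for large $n$ every best set is high-point, and Theorem 1 gives $V>V_D$.

**Part 3.** If $V=V_D$, the bound follows from $H\le V_{FB}$. Otherwise some $M(y_0,p)$ with $y_0\ge y_{P,0}$ is optimal. By Lemma 2(a) and (b), its return from learning satisfies
$$\Delta\le\Delta_I(y_0)+(y_1-y_0)S_0\le\Delta_0+(y_1-y_{P,0})S_0\le\Delta(D_H).$$
The last step holds because the conjugate of $y_{P,0}$ is at least $y_1$. Let $e=\hat e(\Delta)$. Then $V_D\ge W(D_H)\ge eH$, while $V\le eV_{FB}$ by (2).

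**Part 4.** Since $H<0$, we have $L_0>0$ and $G_0/L_0<d(\theta_A)$. Let $x^*=\Delta_0+G_0S_0/L_0$. The set $T=\{\tau\in[\theta_A,\bar\theta]:g(\tau)\ge0\}$ is compact, contains $\bar\theta$, and excludes $\theta_A$. For $\tau\in T\setminus\{\bar\theta\}$, Lemma 2(d) gives
$$d(\tau)S(\tau)<d(\tau)L(\tau)\,\frac{S_0}{L_0}\le\frac{G_0S_0}{L_0}.$$
Also $x(\bar\theta)=\Delta_0<x^*$. We can therefore choose $\max_Tx<x_1<x_2<x^*$.

Let $w=(x_2-\Delta_0)/S_0$, so that $0<w<G_0/L_0<d(\theta_A)$. The mechanism $M(y_{P,0},w/d(\theta_A))$ has $\Delta=x_2$. In particular $x_2<X$. Under the costs (7),
$$nV\ge G_0-wL_0>0.$$

Now apply Lemma 4 to any subsequence of best sets. The limit has $g\ge0>H$, which rules out the hollow form. So $\Delta(D_n)\to x(\tau)<x_1$ for some $\tau\in T$, and $nV_D\to0$ along a further subsequence. It follows that $nV_D\to0$ and $V/V_D\to\infty$. ∎

### A.5 Proof of Proposition 1

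Let $t=1/2-\beta$ and $q=1-\tau\in[0,1/2]$. Direct integration gives
$$\Delta_0=\frac{t^3}{6},\quad G_0=\frac{t^2(1+4\beta)}{12},\quad S=\frac{q^2}{2},\quad L=\frac{q(2\beta-q)}{2},\quad d=1+2\beta-2q.$$
Type $\theta_A$ corresponds to $q=1/2$. Hence $S_0=1/8$, $L_0=(4\beta-1)/8$, and $R=G_0S_0/(\Delta_0L_0)$. Also $H=G_0-2\beta L_0$, which gives the cubic in Section 4.3. It is positive for $\beta\le1/4$, strictly decreasing on $[1/4,1/2]$, and negative at $1/2$.

Let $\hat e=(c')^{-1}$ and $k=\kappa c''(0)$. Under $\kappa c$, effort is $\hat e(\Delta/\kappa)$. As $\kappa\to\infty$, we have $k\,\hat e(\Delta/\kappa)\to\Delta$ uniformly on $[0,X]$.

**Delegation sets.** We claim that $x(\tau)g(\tau)\le\Delta_0G_0$ for all $\tau$. Let $q_0=2\beta t/(1+\beta)$, which is at most $1/10$.

For $q\le q_0$ we have $SG_0\le L\Delta_0$. Expanding $(\Delta_0+dS)(G_0-dL)$ then gives the claim.

At $q=q_0$ we have $d\ge1+\beta$ and $2\beta-q_0\ge2/5$, so
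$$dL\ge\frac{2\beta t}{5}\ge\frac{t}{10}>\frac t{16}\ge G_0.$$
At $q=1/2$ we have $dL>G_0$ because $H<0$. On $[q_0,1/2]$ the function $dL$ is a product of positive affine functions, hence log-concave. So $dL>G_0$ and $g<0$ throughout this interval. This proves the claim.

Lemma 4, with hollow sets ruled out by $H<0$, now gives $\limsup kV_D\le\Delta_0G_0$. The set $I(y_{P,0})$ attains this limit, so $kV_D\to\Delta_0G_0$.

**Mechanisms.** We have
$$kV\to\max_{0\le w\le2\beta}(\Delta_0+wS_0)(G_0-wL_0).$$
The lower bound comes from the mechanisms $M(y_{P,0},p)$. For the upper bound, Theorem 1 leaves two possibilities. Either $V=V_D$, whose limit corresponds to $w=0$, or random approval is optimal, and its default tends to $y_{P,0}$ by Lemma 4(a).

The inequality $R>18$ is equivalent to $144\beta^2-104\beta+19>0$, which holds because the discriminant is negative. The maximizer is $w=(G_0/L_0)(R-1)/(2R)$, which is feasible because $H<0$. The maximum is $\Delta_0G_0(1+R)^2/(4R)$. Finally, $(1+R)^2/(4R)>(R+2)/4>5$. ∎

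### A.6 Proof of Theorem 3

Write $\mu$ and $\sigma^2$ for the mean and variance of the state, so that $y_{P,0}=\mu$ and $V_{FB}=\sigma^2/2$. Let $y(\theta)$ be the informed agent's choice from a best set. Since $V_D>0$, (2) implies, for every cost function,
$$\mathbf E[(y(\theta)-\theta)^2]\le\sigma^2.\tag{8}$$

**Part 1.** Let the bias be a large constant $\beta$, and let $f$ be proportional to $|\theta|^{-5/2}$ on $[-\beta^3,-1]$. Then $\theta_A=\mu$ and $L_0\le\beta$. As $\beta\to\infty$,
$$\mu\to-3,\qquad \sigma^2\sim3\beta^{3/2},\qquad \Pr(\theta>\mu)\to1-3^{-3/2}>\tfrac12,$$
and $S_0=\mathbf E[(\theta-\mu)_+]$ tends to a positive constant. The density is increasing, so A1 holds. A2 is immediate, and A3 holds for large $\beta$. The implicit constants below depend on neither $\beta$ nor the cost function.

*Delegation sets.* By (8), $\mathbf E[(y(\theta)-\mu)^2]\le4\sigma^2$. Under a hollow set, every type above $\mu$ chooses more than $\mu+\beta$. This would require $\beta^2/2\le4\sigma^2$, which fails for large $\beta$. So a best set is an interval or high-point.

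Types above $\mu$ choose at least $y_0$, so $y_0\le\mu+3\sigma$. For $y\le\mu+3\sigma$ and large $\beta$,
$$\Delta_I'(y)=\mathbf E[(y-\beta-\theta)_+]\le\mathbf E\big[|\theta|\,\mathbf 1\{\theta<-\beta/2\}\big]=O(\beta^{-1/2}).$$
Hence $\Delta_I(y_0)\le\Delta_0+O(\beta^{1/4})$.

Suppose there is a high point $\bar y$, with indifferent type $\tau\in(\mu,-1)$. Let $r=\bar y-\mu>\beta$ and $q=\Pr(\theta>\tau)$. Then $qr^2\le4\sigma^2$. Since $(\bar y+y_0)/2=\tau+\beta>\mu$, we have $\bar y-y_0<2r$. The density is bounded away from zero on $[\mu,-1]$, so $S(\tau)\le q(-1-\tau)=O(q^2)$. By Lemma 2(c), the high point adds to $\Delta$ at most
$$O(rq^2)=O(\sigma^4/r^3)=O(1).$$
Thus every best set has $\Delta\le x_1:=\Delta_0+K\beta^{1/4}$, for a constant $K>0$.

*Random approval.* Take $y_0=\mu$, so that $y_1=\mu+2\beta$, and take $w=\beta^{3/8}$. Then $\Delta=x_2:=\Delta_0+\beta^{3/8}S_0$, which exceeds $x_1$ for large $\beta$.

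Under $I(\mu)$, the distance between the decision and the state is at most $\beta\wedge|\theta|$ for $\theta\le\mu$, and at most $3$ for $\theta>\mu$. So $V_{FB}-G_0=O(\beta^{1/2})$. By Lemma 2(b),
$$V_{FB}-G\le O(\beta^{1/2})+\beta^{11/8}=o(V_{FB}).$$

Fix $\beta$ so large that $x_2>x_1$ and $G\ge(1-\varepsilon/2)V_{FB}$. Choose a cost function with $c'(\varepsilon)=x_1$ and $c'(1-\varepsilon/2)=x_2$. By (2), $V_D\le\varepsilon V_{FB}$. By (3), $V\ge(1-\varepsilon/2)^2V_{FB}\ge(1-\varepsilon)V_{FB}$.

**Part 2.** Here $V_{FB}=1/24$. Set $\alpha=\varepsilon/48$ and $K=2/\alpha$. With $\hat e=(c')^{-1}$, choose $\kappa$ so that
$$\hat e\big((K^2/2+8)/\kappa\big)\le\varepsilon.\tag{9}$$
Let $b(\theta)=\alpha/(1+\eta-\theta)$ with $0<\eta\le\alpha/2$. We will send $\eta$ to zero, holding $\alpha$ and $\kappa$ fixed.

*Assumptions.* With $v=1+\eta-\theta$, we have $B=\alpha v/(v^2+\alpha)$, so
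$$B'(\theta)=-\frac{\alpha(\alpha-v^2)}{(v^2+\alpha)^2}>-1.$$
This is A1. A2 holds because $b>0$, and A3 holds because $b(0)<1/2$.

*Delegation sets.* Let $D$ be a best set, and let $N=\alpha/(2\eta)\ge1$. Note that $0<m\le1+2N$. By (8),
$$\mathbf E[y(\theta)^2]\le(12^{-1/2}+3^{-1/2})^2<1.$$
Suppose $z\in D\cap[1,N]$. Every type with $b(\theta)\ge z$ chooses at least $z$. These types have probability $\alpha/z-\eta\ge\alpha/(2z)$. Hence $\alpha z/2\le1$, that is, $z\le K$. So each element of $D$ is at most $K$ or greater than $N$.

Some chosen decision lies in $[-1,1]$, so $y^\circ=\max(D\cap(-\infty,K])$ exists and is at least $-1$. The uninformed agent could choose $y^\circ$. Therefore
$$\Delta\le\mathbf E[u_A(y(\theta),\theta)-u_A(y^\circ,\theta)]\le\tfrac12\,\mathbf E\big[(m(\theta)-y^\circ)^2\,\mathbf 1\{y(\theta)\ne y^\circ\}\big].$$
If $y(\theta)<y^\circ$, then $0<m(\theta)<y^\circ\le K$. If $y(\theta)>y^\circ$, then $y(\theta)>N$. The latter event has probability at most $1/N^2$, and on it $0<m(\theta)-y^\circ\le2+2N\le4N$. Thus $\Delta\le K^2/2+8$. By (2) and (9), $V_D\le\varepsilon V_{FB}$ for every $\eta$.

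*Random approval.* As $\eta\to0$,
$$m_0=\tfrac12+\alpha\log(1+1/\eta)\to\infty.$$
Once $m_0\ge2$, take $y_0=1$, $y_1=2m_0-1$, and $p=1/(2m_0-2)$, so that $w=1$. Since $m\le1$ on $[0,1/2]$,
$$\Delta\ge S_0=\mathbf E[(m_0-m)_+]\ge(m_0-1)/2\to\infty.$$
So effort tends to one.

Under $I(1)$, the decision exceeds the state by $b(\theta)\wedge(1-\theta)$. The square of this error is at most $b(\theta)(1-\theta)\le\alpha$. Similarly, $L_0\le(1-\theta_A)b(\theta_A)\le\alpha$. Hence
$$u_{P,1}-u^*\ge V_{FB}-\tfrac32\alpha,\qquad u_{P,0}-u^*=-\tfrac18 .$$
Since $3\alpha/2<\varepsilon V_{FB}$, the second inequality in (4) holds for small $\eta$.

*Unbiased agent.* The definitions in Section 3 and inequality (2) remain valid when $b=0$. If a mechanism has positive value, then some type $\theta'$ receives a lottery with $\mathbf E[(y-\theta')^2]\le1/12$. By choosing this lottery, the uninformed agent incurs an expected loss of at most
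$$\tfrac12\big[(12^{-1/2}+\tfrac12)^2+\tfrac1{12}\big]<1.$$
His loss when informed is nonnegative, so $\Delta<1$. By (2) and (9), the value is at most $\varepsilon V_{FB}$. ∎

### A.7 Proof of Proposition 2

Suppose $V>V_D$, since otherwise there is nothing to prove. By Theorems 1 and 2, some $M(y_0,p)$ is optimal and $L_0>0$. We compare this mechanism with $I(y_0)$, whose decision rule is $y_I(\theta)=(\theta+\beta)\wedge y_0$.

Write $\|\cdot\|$ for the norm in $L^2(F)$, and let $s=\|\theta-y_0\|\ge\sigma$. By (2), $M(y_0,p)$ has $u_{P,1}-u^*\ge(1-\varepsilon)\sigma^2/2$. The same holds for $I(y_0)$ because $L_0>0$. By Jensen's inequality, $\|y_M-\theta\|$ and $\|y_I-\theta\|$ are both at most $\sqrt\varepsilon\,\sigma$.

We have $y_M-y_I=w\,\mathbf 1\{\theta>\mu\}$. The Cauchy–Schwarz inequality gives
$$wS_0=\mathbf E[(y_M-y_I)(\theta-\mu)]\le2\sqrt\varepsilon\,\sigma^2.$$
Moreover,
$$\Delta_I(y_0)=\tfrac12\|y_I-y_0\|^2\ge\tfrac12s^2(1-\sqrt\varepsilon)^2,\qquad G_I(y_0)\le\tfrac12s^2.$$

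Let $e$ and $e_I$ be the efforts under the two mechanisms. Since $c'$ is convex, $\hat e$ is concave with $\hat e(0)=0$. Hence $e-e_I\le wS_0/\Delta_I(y_0)$. By (3) and $G\le G_I(y_0)$,
$$V-V_D\le(e-e_I)\,G_I(y_0)\le\frac{2\sqrt\varepsilon\,\sigma^2}{(1-\sqrt\varepsilon)^2}=\frac{4\sqrt\varepsilon}{(1-\sqrt\varepsilon)^2}\,V_{FB}.\qquad∎$$
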